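# The Limits of Debiasing in Distributed Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

One-round methods for sparse linear discriminant analysis (LDA) average debiased local estimators, and the bias left on each machine sets a floor on their error. We determine how far any local estimator can lower this floor. With $n$ observations in dimension $d\ge n$, no estimator of the discriminant direction is unbiased, even when the direction and the precision matrix are both sparse. For sparsity $s\lesssim\min\{\sqrt{n/\log d},\,d^{1/4}\}$, and covariance and precision matrices of bounded $\ell_1$ norm, we find the bias–variance trade-off up to logarithmic factors. If the variance is allowed to lie between $d^{k-1}/n^k$ and $d^k/n^{k+1}$, the least worst-case bias is
$$s^{\,k-1+2^{-\lfloor k/2\rfloor}}\,n^{-(k+1)/2}.$$
This gives the minimax error of averaging for any polynomial number of machines. Iterating the usual debiasing step is not optimal: it gives $s^k$ in place of the power above, and low-degree polynomial estimators do no better.

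## 1 Introduction

LDA separates two Gaussian classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^d$ by projecting onto $\beta=\Theta\mu_d$, where $\Theta=\Sigma^{-1}$ and $\mu_d=\mu_1-\mu_2$. When $d$ exceeds the sample size, the sample covariance $\widehat\Sigma$ cannot be inverted. Cai and Liu (2011) estimate a sparse $\beta$ by
$$\widehat\beta=\operatorname*{argmin}_b\|b\|_1\quad\text{subject to}\quad\|\widehat\Sigma b-\widehat\mu_d\|_\infty\le\lambda .\tag{1.1}$$

Tian and Gu (2017) carried this estimator to the setting where $N=mn$ observations are spread evenly over $m$ machines. Each machine estimates the precision matrix by some $\widehat\Theta$ and computes
$$\widehat\beta+\widehat\Theta(\widehat\mu_d-\widehat\Sigma\widehat\beta).\tag{1.2}$$
A master then averages these vectors and thresholds the result. If $\beta$ and the rows of $\Theta$ have at most $s$ nonzero entries, their $\ell_\infty$ error bound is $\sqrt{\log d/N}+s\log d/n$, apart from norm factors. The second term accounts for the bias that (1.2) leaves behind, and more machines do not reduce it. This raises a question about a single machine: *how nearly unbiased can an estimator of $\beta$ be, and at what cost in variance?*

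We first show that exact unbiasedness is impossible whenever $n\le d$. It is possible without any sparsity once $n\ge d+4$, so sparsity saves at most three observations.

Our main result describes approximate unbiasedness. For $k\ge0$ put
$$\kappa_k=k-1+2^{-\lfloor k/2\rfloor},\qquad b_k=\frac{s^{\kappa_k}}{n^{(k+1)/2}},\qquad v_k=\frac{d^{k-1}}{n^k}.\tag{1.3}$$
Thus $\kappa_1,\kappa_2,\ldots=1,\frac32,\frac52,\frac{13}4,\frac{17}4,\frac{41}8,\ldots$ Up to logarithmic factors, and for every fixed $k\geq1$, bias $b_k$ is attainable with variance $v_k$, while any smaller bias forces variance $v_{k+1}$. The best error of averaging is therefore $\min_k\{b_k+\sqrt{v_k/m}\}$.

The main difficulty is the exponent $\kappa_k$. Repeating the step (1.2) on fresh data, with the usual choice of $\widehat\Theta$, gives the exponent $k$. This loses at least a factor $\sqrt s$ for every $k\ge2$. To attain $\kappa_k$, we control the error of $\widehat\Theta$ on submatrices of all sizes up to $s^2\times s^2$. To show that $\kappa_k$ is optimal, we hide in $\Theta$ a layered random graph whose layers have about $s,s^{3/2},s^{7/4},\ldots,s^{7/4},s^{3/2},s$ vertices. We also show that low-degree polynomials cannot beat the exponent $k$, which suggests that optimal debiasing is computationally hard.

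**Notation** For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums, and $\|\cdot\|_{\max}$ is the largest absolute entry. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The principal submatrix of $A$ on a set $R$ is $A_R$. We write $\tau=\sqrt{\log d/n}$ and $\mathcal B_w=\{u\in\mathbb R^d:\|u\|_\infty\le1,\ \|u\|_1\le w\}$. The map $\mathrm{HT}(\cdot,t)$ sets to zero the coordinates of modulus at most $t$. Unless stated otherwise, the positive constants $c,C$ depend only on $k$ and on the constants $K,M,r$ introduced below.

## 2 Related Work

Minimax theory for centralized sparse LDA is given by Cai and Zhang (2019). The correction (1.2) descends from the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), whose averages were studied by Lee et al. (2017) and Battey et al. (2018). Several rounds of communication relax the restriction on $m$ (Jordan et al., 2019; Chen and Sun, 2022). Bit constraints lead to lower bounds of a different kind (Braverman et al., 2016). Our lower bounds concern averaging, and they allow arbitrary local estimators of unlimited precision.

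Our correction terms are not new in form. They estimate a Neumann series from independent samples, as do higher-order influence functions (Robins et al., 2008; Liu et al., 2017), Taylor expansion estimators (Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026) and the recursion of Agarwal et al. (2017). What we add to the construction is the initial estimator of $\Theta$ and the analysis of how its error propagates. These use submatrix scans, as in Butucea and Ingster (2013), and a dyadic decomposition in the style of Bilu and Linial (2006).

The closest lower bounds are those of Ren et al. (2015) and Cai and Guo (2017). They obtain the rate $n^{-1/2}+s\log d/n$ for a precision entry and a regression coefficient, and our prior for $k=1$ is similar to theirs. We study biases far below $n^{-1/2}$, which these rates do not resolve.

General bias–variance bounds appear in Doss and Sethuraman (1989), Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023). Jung et al. (2011) treat unbiased estimation of a sparse normal mean. We are not aware of an earlier sharp trade-off for a sparse model with unknown covariance and polynomially growing sparsity. Our proof uses higher derivatives of the likelihood, following Bhattacharyya (1946). For the low-degree method, see Kunisky et al. (2019) and Schramm and Wein (2022).

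## 3 Distributed Sparse LDA with Higher-Order Debiasing

Each machine holds $rn$ independent observations from the first class and $(1-r)n$ from the second, where $r\in(0,1/2]$ is fixed. The machines are independent. We describe the work of one machine.

Split each class as evenly as possible into folds $0,\ldots,k$. Let $\widehat\mu_d^{(a)}$ be the difference of the class means in fold $a$. Let $\widehat\Sigma^{(a)}$ be the pooled covariance of that fold, normalized to be unbiased. Set $\lambda=C_1\tau$ for a sufficiently large constant $C_1$.

Fold 0 supplies the initial estimators, which we call *pilots*. The vector $\widehat\beta$ is given by (1.1). For $\widehat\Theta$ we compare two choices.

The **CLIME pilot** (Cai et al., 2011) minimizes $\|\theta\|_1$ subject to $\|\widehat\Sigma^{(0)}\theta-e_j\|_\infty\le\lambda$, for each column $j$. It then symmetrizes by keeping whichever of the entries $(i,j)$ and $(j,i)$ has smaller modulus.

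The **scan pilot** uses the norm
$$\|A\|_{\rm scan}=\max_{w,w'\in\{1,\ldots,s^2\}}\ \max_{u\in\mathcal B_w,\ v\in\mathcal B_{w'}}\frac{|u^\top Av|}{\sqrt{ww'\max(w,w')}}\ \ge\ \|A\|_{\max}.$$
Consider the symmetric matrices with spectrum in $[1/K,K]$, $\ell_1$ norm at most $M$, and at most $s$ nonzero entries per row. The scan pilot is the lexicographically first of them that satisfies
$$\|\widehat\Theta^{-1}-\widehat\Sigma^{(0)}\|_{\rm scan}\le\lambda.\tag{3.1}$$

With either choice, we fall back on $(\widehat\Theta,\widehat\beta)=(I,0)$ if a program is infeasible, if $\|\widehat\Theta\|_1>M$, or if $\|\widehat\beta\|_2>2$. The remaining folds give
$$z_1=\widehat\Theta(\widehat\mu_d^{(1)}-\widehat\Sigma^{(1)}\widehat\beta),\qquad z_a=(I-\widehat\Theta\widehat\Sigma^{(a)})z_{a-1},\qquad\widetilde\beta=\widehat\beta+\sum_{a=1}^kz_a.\tag{3.2}$$

---
**Algorithm 1** Distributed sparse LDA with debiasing of order $k$

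**Workers:** Worker $l$ computes its pilots on fold 0, forms $\widetilde\beta^{(l)}$ by (3.2), and transmits it.

**Master:** Return $\bar\beta=\mathrm{HT}\big(m^{-1}\sum_l\widetilde\beta^{(l)},\,t\big)$.

---

Each worker transmits a single vector in $\mathbb R^d$. The algorithm runs in polynomial time with the CLIME pilot. We know no efficient way to compute the scan pilot.

## 4 Main Theory

Fix constants $K,M>1$.

**Assumption 4.1.** *The spectrum of $\Sigma$ lies in $[1/K,K]$, $\|\Theta\|_1\le M$, and $\|\beta\|_2\le1$. The vector $\beta$ and each row of $\Theta$ have at most $s$ nonzero entries.*

**Assumption 4.2.** *$\|\Sigma\|_1\le M$.*

Assumption 4.1 is the model of Tian and Gu with bounded $M$ and bounded signal. Assumption 4.2 is familiar from graphical model estimation (Ravikumar et al., 2011), and it holds for the autoregressive covariance in Tian and Gu's simulations.

Let $\mathcal P$ be the class defined by Assumption 4.1, and let $\mathcal P_1$ be the class defined by both assumptions. Our main lower bounds need only the smaller class
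$$\mathcal P_{\rm loc}=\big\{P\in\mathcal P_1:\ r\mu_1+(1-r)\mu_2=0,\ \ \|\Theta-I\|_{\max}\le n^{-1/2},\ \ \|\beta\|_\infty\le n^{-1/2}\big\}.$$
The subscript 0 refers to the law $P_0$ with $\mu_1=\mu_2=0$ and $\Sigma=I$.

**Condition 4.3.** *$s\ge3$, $d\ge\max(n,s^4)$, and $n\ge C_0s^2\log d$, where $C_0$ is a sufficiently large constant chosen after $C_1$.*

A large $C_0$ makes $n$ and $d$ large and $s\tau$ small. We use this freely. The minimax error of averaging is
$$\mathrm{Err}(m)=\inf_{U_1,\ldots,U_m,\ t\ge0}\ \sup_{P\in\mathcal P_1}\Big(\mathbb E_P\Big\|\mathrm{HT}\Big(\frac1m\sum_{l=1}^mU_l,\ t\Big)-\beta\Big\|_\infty^2\Big)^{1/2},$$
where $U_l$ is any measurable $\mathbb R^d$-valued function of the data on machine $l$, and $t$ is deterministic.

The first theorem does not require Condition 4.3.

**Theorem 4.4.** *Let $s\ge3$ and $2\le n\le d$. No estimator based on one machine's data is unbiased for $\beta_1$ throughout $\mathcal P_1$. Moreover, with all other quantities fixed, there is $c_{n,d}>0$ such that $\mathrm{Err}(m)\ge c_{n,d}(\log m)^{-(2n-1)}$ for all large $m$.*

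**Remark 4.5.** For $n\ge d+4$, the classical estimator $\frac{n-d-3}{n-2}\widehat\Sigma^{-1}\widehat\mu_d$ is unbiased. If the graph of $\Theta$ were known, the same formula applied to coordinate $j$ and its neighbors would estimate $\beta_j$ without bias from $s+4$ observations. The obstruction therefore comes from not knowing the sparsity pattern.

**Theorem 4.6.** *Under Condition 4.3, the estimator (3.2) of order $k\geq 1$ has the following properties.*

*(a) With the CLIME pilot, $\|\mathbb E\widetilde\beta-\beta\|_\infty\le Cs^k\tau^{k+1}$ on $\mathcal P$. If $s\ge40k$, this bias is at least $cs^k\tau^{k+1}$ at some member of $\mathcal P_1$.*

*(b) With the scan pilot, $\|\mathbb E\widetilde\beta-\beta\|_\infty\le Cb_k\log^{2k}d$ on $\mathcal P_1$.*

*(c) In either case $\max_j\operatorname{Var}(\widetilde\beta_j)\le Cv_k\log d$. Writing $B$ for the corresponding upper bound on the bias,*
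$$\Big(\mathbb E\Big\|\frac1m\sum_l\widetilde\beta^{(l)}-\beta\Big\|_\infty^2\Big)^{1/2}\le B+C\sqrt{v_k/m}\,\log^kd .$$

The next theorem shows that part (b) is optimal up to logarithmic factors.

**Theorem 4.7.** *Under Condition 4.3, let $U$ be any estimator based on one machine's data. If*
$$\sup_{P\in\mathcal P_{\rm loc}}|\mathbb E_PU-\beta_1|\le\frac{b_k}{\log^{4k+3}d},$$
*then $\operatorname{Var}_0(U)\ge c\,v_{k+1}$. This holds for every fixed $k\ge0$.*

**Corollary 4.8.** *Fix an integer $k_0\ge1$, and let the constants depend on $k_0$. Under Condition 4.3, for $1\le m\le d^{k_0/2}$,*
$$\frac{c\,\psi(m)}{\log^{4k_0+3}d}\le\mathrm{Err}(m)\le C\,\psi(m)\log^{2k_0}d,\qquad\psi(m)=\min_{1\le k\le k_0}\Big\{\frac{s^{\kappa_k}}{n^{(k+1)/2}}+\sqrt{\frac{d^{k-1}}{mn^k}}\Big\}.$$

**Remark 4.9.** We ignore logarithmic factors here. The term $k=1$ is the bound of Tian and Gu, and no choice of local estimators improves it while $m\lesssim d/s^2$. So when $d\gg n$, their restriction $m\lesssim\sqrt N/s$ is necessary for *any* averaging method to reach the rate $N^{-1/2}$.

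For larger $m$, the error descends through a sequence of plateaus. It equals $b_k$ for
$$nd^{k-1}/s^{2\kappa_k}\lesssim m\lesssim d^k/s^{2\kappa_k}.$$
Without Assumption 4.2, Theorems 4.6(a) and 4.7 place the optimal power of $s$ between $\kappa_k$ and $k$. These differ by less than one.

The last theorem indicates that the loss in Theorem 4.6(a) is not peculiar to CLIME.

**Theorem 4.10.** *Theorem 4.7 remains true with $b_k$ replaced by $s^k(nD)^{-(k+1)/2}$ if $U$ is a polynomial in the data of degree at most $D$, where $1\le D\le d$.*

**Remark 4.11.** For polylogarithmic $D\geq 2k$, this is sharp on $\mathcal P_{\rm loc}$ up to logarithmic factors. With pilots $(I,0)$, the estimator (3.2) is a polynomial of degree at most $2k$. By Appendix A.2, it has variance $O(v_k)$ and bias $\|(I-\Sigma)^k\beta\|_\infty=O(s^kn^{-(k+1)/2})$. Unrestricted estimators thus beat low-degree polynomials on the same class by the factor $s^{1-2^{-\lfloor k/2\rfloor}}$. This is evidence for a computational gap, and not a proof of one.

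## 5 Conclusions and Future Work

We determined, up to logarithmic factors, how much bias must remain in a sparse LDA estimator of given variance, and hence the best accuracy of averaging. The standard correction is optimal at first order. From second order on, a stronger estimator of the precision matrix gives a polynomial gain.

We leave open the exact logarithmic factors, the exact exponent without Assumption 4.2 or when $d<s^4$, and whether a polynomial-time estimator can attain $\kappa_k$.

## A Proof of the Main Theory

Let $X\in\mathbb R^{n\times d}$ be the data of one machine, with columns $x_1,\ldots,x_d$. Let $y\in\mathbb R^n$ equal $1-r$ on the first class and $-r$ on the second. Then $y\perp\mathbf 1$ and $\|y\|_2^2=r(1-r)n$. With $\alpha=\Theta(r\mu_1+(1-r)\mu_2)$,
$$\frac{dP}{dP_0}=\frac1Z\exp\Big(\alpha^\top X^\top\mathbf 1+\beta^\top X^\top y-\tfrac12\operatorname{tr}\big[(\Theta-I)X^\top X\big]\Big).\tag{A.1}$$
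If $\alpha=0$, then $Z=\det(\Theta)^{-n/2}\exp(\|y\|_2^2\,\beta^\top\Sigma\beta/2)$. For a random variable, $\|\cdot\|$ denotes the $L^2(P_0)$ norm.

We use five lemmas. In the first two, $\delta=\beta-\widehat\beta$ and $E=\Theta-\widehat\Theta$, and hats refer to fold 0.

**Lemma A.1.** *Under Assumption 4.1 and Condition 4.3, the event $\mathcal E$ that*
$$\max\big\{\|\widehat\mu_d-\mu_d\|_\infty,\ \|(\widehat\Sigma-\Sigma)\beta\|_\infty,\ \|(\widehat\Sigma-\Sigma)\Theta\|_{\max},\ \|\widehat\Sigma-\Sigma\|_{\rm scan}\big\}\le\lambda/4$$
*has probability at least $1-d^{-k-1}$. On $\mathcal E$, the fallback is not used, and either pilot satisfies*
$$\|\delta\|_\infty+\|E\|_{\max}\le C\tau,\qquad\|\delta\|_1+\|E\|_1\le Cs\tau .$$
*The scan pilot also satisfies $\|E\|_{\rm scan}\le C\tau$.*

**Lemma A.2.** *If Assumption 4.2 also holds, then on $\mathcal E$ the scan pilot satisfies $\|(E\Sigma)^k\delta\|_\infty\le Cs^{\kappa_k}\tau^{k+1}\log^kd$.*

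**Lemma A.3.** *Let $F$ be holomorphic near the closed polydisc of radius $\rho$ about $0$ in $\mathbb C^p$. Suppose $|F|\le A$ on the polydisc and $|F|\le\varepsilon$ at its real points. Then each Taylor coefficient of $F$ at 0 of total degree $\ell$ has modulus at most $C_{p,\ell}\,\varepsilon\,[\rho^{-1}\log(e+A/\varepsilon)]^\ell$.*

For $k\geq1$, choose disjoint blocks $\Lambda_1,\ldots,\Lambda_k\subset\{2,\ldots,d\}$ of size $q=\lfloor(d-1)/k\rfloor$. For $T=\{a_1<\cdots<a_h\}\subset\{1,\ldots,k\}$, define
$$\Gamma_a=\frac1q\sum_{j\in\Lambda_a}x_jx_j^\top,\qquad\Phi_T=x_1^\top\Gamma_{a_1}\cdots\Gamma_{a_h}y .$$
In particular, $\Phi_\emptyset=x_1^\top y$.

**Lemma A.4.** *Assume Condition 4.3. Let $U$ have bias at most $\varepsilon$ for $\beta_1$ on $\mathcal P_{\rm loc}$, with $\|U\|+1/\varepsilon\le d^C$. Then for $|T|=h$,*
$$\big|\mathbb E_0[U\Phi_T]-\mathbb 1(h=0)\big|\le C\varepsilon\,b_h^{-1}\log^{4k+2}d .$$
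*If $U$ is a polynomial of degree at most $D\le d$, then $b_h$ may be replaced by $s^h(nD)^{-(h+1)/2}$.*

**Lemma A.5.** *Suppose an averaging method has worst-case error $\epsilon<1$ in the definition of $\mathrm{Err}(m)$. Then some estimator of $\beta_1$ based on one machine has bias at most $3\epsilon$ and variance at most $9m\epsilon^2$ throughout $\mathcal P_1$.*

### A.1 Proof of Theorem 4.4

Let $\widetilde x_j$ be the projection of $x_j$ onto $\mathbf 1^\perp$, and put
$$W_{ij}=\widetilde x_i^\top\widetilde x_j=x_i^\top x_j-(x_i^\top\mathbf 1)(x_j^\top\mathbf 1)/n.$$
The vectors $\widetilde x_1,\ldots,\widetilde x_n$ are linearly dependent. So the matrix of their inner products with $y,\widetilde x_2,\ldots,\widetilde x_n$ is singular. Expanding its determinant over the permutations of $\{1,\ldots,n\}$ gives
$$\sum_\pi\operatorname{sgn}(\pi)Q_\pi=0,\qquad Q_\pi=(y^\top x_{\pi(1)})\prod_{i=2}^nW_{i\pi(i)} .\tag{A.2}$$

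For each $\pi$, consider the submodel of (A.1) in which only $\alpha$, $\beta_{\pi(1)}$ and the entries $\Theta_{i\pi(i)}=\Theta_{\pi(i)i}$, $2\le i\le n$, may differ from their values under $P_0$. Its graph has degree at most two. The submodel therefore lies in $\mathcal P_1$ near $P_0$.

Write its density as proportional to $\exp(\eta^\top S_\pi)$. Then $Q_\pi$ is a polynomial of degree at most $2n-1$ in the sufficient statistic $S_\pi$. For an estimator $U$ integrable throughout $\mathcal P_1$, the function
$$F_\pi(\eta)=\mathbb E_0\big[(U-\beta_1(\eta))\exp(\eta^\top S_\pi)\big]$$
is holomorphic near 0. At real $\eta$, it equals $Z$ times the bias of $U$. Differentiation under the integral gives
$$Q_\pi(\partial_\eta)F_\pi(0)=\mathbb E_0[UQ_\pi]-\mathbb 1(\pi(1)=1)\,\mathbb E_0\prod_{i=2}^nW_{i\pi(i)} .$$
Summing with signs and using (A.2), we obtain
$$\sum_\pi\operatorname{sgn}(\pi)\,Q_\pi(\partial_\eta)F_\pi(0)=-\mathbb E_0\det(W_{ij})_{2\le i,j\le n}=-(n-1)!.\tag{A.3}$$
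For an unbiased $U$, every $F_\pi$ would vanish. This contradicts (A.3).

For the second claim, let constants depend on $n$ and $d$. Take a method with error $\epsilon<1$, and let $U$ be given by Lemma A.5. On a small fixed polydisc, $|F_\pi|\le C(1+\|U\|)\le C\sqrt m$. At its real points, $|F_\pi|\le C(\epsilon+1/m)$. Lemma A.3 and (A.3) give $1\le C(\epsilon+1/m)\log^{2n-1}m$, which proves the claim for large $m$. ∎

### A.2 Proof of Theorem 4.6

*Bias.* Let $\Delta=I-\widehat\Theta\Sigma=E\Sigma$. Given fold 0, the mean of $z_a$ is $\Delta^{a-1}(I-\Delta)\delta$. Therefore
$$\mathbb E[\widetilde\beta\mid\text{fold }0]-\beta=-\Delta^k\delta .\tag{A.4}$$
On $\mathcal E$, Lemma A.1 gives $\|E\|_{\rm op}\le Cs\tau$ and $\|Ee_j\|_2+\|\delta\|_2\le C\sqrt s\,\tau$. Hence, for either pilot,
$$|e_j^\top\Delta^k\delta|\le C\|Ee_j\|_2\|E\|_{\rm op}^{k-1}\|\delta\|_2\le Cs^k\tau^{k+1}.\tag{A.5}$$
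The fallback ensures that $\|\Delta\|_{\rm op}+\|\delta\|_2\le C$ always. So $\mathcal E^c$ contributes at most $Cd^{-k-1}\le Cb_k^2$ to $\mathbb E\|\Delta^k\delta\|_\infty^2$. By (A.5) or Lemma A.2, this expectation is at most $B^2$. The upper bounds in (a) and (b) follow.

*Variance.* Condition on fold 0, and let $\nu_a=\|\operatorname{Cov}(z_a)\|_{\rm op}$. For fixed $x$, the covariance of $\widehat\Sigma^{(a)}x$ is $(x^\top\Sigma x)\Sigma+\Sigma xx^\top\Sigma$ divided by the degrees of freedom. Its norm is thus at most $C\|x\|_2^2/n$. It follows that $\nu_1\le C/n$. By the law of total covariance,
$$\nu_a\le C\nu_{a-1}+C\,\mathbb E\|z_{a-1}\|_2^2/n\le C\nu_{a-1}+C(1+d\nu_{a-1})/n .$$
Since $d\ge n$, we get $\nu_a\le Cv_a\le Cv_k$. The variance of the conditional mean is at most $C\tau^2$ by (A.5). This proves the variance bound.

*The average.* Condition on fold 0 of every machine. Each coordinate of the centered average is then a Gaussian polynomial of degree at most $2k$ and variance at most $Cv_k/m$. By Theorem C.2 with $p=2+\log d$, the largest coordinate has $L^2$ norm at most $Cd^{1/p}p^k\sqrt{v_k/m}$. The averaged conditional bias has $L^2$ norm at most $B$. This proves (c).

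*Sharpness for CLIME.* Let $u$ be the indicator vector of $\{1,\ldots,s\}$, and put $\theta=\lambda/4$. Take $\Sigma=I+\theta uu^\top$ and $\beta=\theta u$. This law belongs to $\mathcal P_1$, because $s\theta$ is small.

On $\mathcal E$ we have $\|\widehat\mu_d\|_\infty\le\lambda$, so $\widehat\beta=0$. We also have $\|\widehat\Sigma-I\|_{\max}\le\lambda/2$. Any vector $v$ feasible for column $j$ of CLIME must satisfy
$$\widehat\Sigma_{jj}|v_j|+\frac\lambda2\sum_{i\ne j}|v_i|\ge1-\lambda.$$
The feasible vector $(1-\lambda)e_j/\widehat\Sigma_{jj}$ is therefore the unique minimizer.

Thus $\widehat\Theta$ is diagonal, with $\|I-\widehat\Theta\|_{\max}\le2\lambda$. Consequently $\Delta=-\theta uu^\top+(I-\widehat\Theta)\Sigma$, where $\|(I-\widehat\Theta)\Sigma\|_\infty\le16\theta$. For $s\ge40k$,
$$\|\Delta^k\delta-(-s\theta)^k\theta u\|_\infty\le\big[(s+16)^k-s^k\big]\theta^{k+1}\le s^k\theta^{k+1}/2 .$$
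So on $\mathcal E$, the first coordinate of (A.4) has a fixed sign and modulus at least $s^k\theta^{k+1}/2$. The contribution $O(d^{-k-1})$ of $\mathcal E^c$ is negligible. ∎

### A.3 Proof of Theorems 4.7 and 4.10

Let $\varepsilon$ be the assumed bound on the bias. We may suppose that $\operatorname{Var}_0(U)\le v_{k+1}$, so Lemma A.4 applies. Consider
$$f=x_1^\top(I-\Gamma_1)\cdots(I-\Gamma_k)\,y=\sum_T(-1)^{|T|}\Phi_T .$$
Under $P_0$ the factors are independent, $x_1$ is standard normal, and $\mathbb E_0(I-\Gamma_a)^2=\frac{n+1}qI$. Hence
$$\mathbb E_0f=0,\qquad\mathbb E_0f^2=\|y\|_2^2\Big(\frac{n+1}q\Big)^k\le\frac C{v_{k+1}} .$$
For $k=0$ the products are empty.

Since $s\le\sqrt n$ and $\kappa_{h+1}\le\kappa_h+1$, both $b_h$ and $s^h(nD)^{-(h+1)/2}$ decrease in $h$. Lemma A.4 therefore gives $|\mathbb E_0[Uf]-1|\le C/\log d\le1/2$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_0(U)\ge1/(4\,\mathbb E_0f^2)\ge cv_{k+1}$. ∎

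### A.4 Proof of Corollary 4.8

The upper bound is Theorem 4.6 with the scan pilot and $t=0$.

For the lower bound, take a method with error $\epsilon<1$. For every $0\le k\le k_0$, Lemma A.5 and Theorem 4.7 give
$$\epsilon\ge c\min\{b_k,\sqrt{v_{k+1}/m}\}\big/\log^{4k_0+3}d .\tag{A.6}$$
Let $k$ be the first positive integer with $b_k^2\le v_{k+1}/m$. Then $k\le k_0$, because $ms^{2k_0}\le d^{k_0}$. Also $b_{k-1}^2\ge v_k/m$. This follows from minimality if $k>1$, and from $b_0^2=v_1$ if $k=1$. Applying (A.6) at $k$ and at $k-1$ bounds $\epsilon$ below by each of the two terms in $b_k+\sqrt{v_k/m}$, up to the stated factor. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The first three bounds defining $\mathcal E$ follow from Gaussian tails, Theorem C.1 and a union bound.

For the fourth, the extreme points of $\mathcal B_w$ are the vectors with $w$ entries $\pm1$ and all others zero. There are at most $(2d)^w$ of them. Apply Theorem C.1 to each pair of extreme points with $x=C(w+w')\log d$. This is at most $n$ when $w,w'\le s^2$. A union bound gives the stated probability for large $C_1$.

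Now work on $\mathcal E$. The vector $\beta$ is feasible in (1.1), so $\|\widehat\beta\|_1\le\|\beta\|_1$. The $\ell_1$ mass of $\delta$ off the support of $\beta$ is then at most its mass on the support. Hence $\|\delta\|_1\le2s\|\delta\|_\infty$, and
$$\|\delta\|_\infty\le M\|\Sigma\delta\|_\infty\le2M\lambda+2Ms\lambda\|\delta\|_\infty.$$
Since $s\lambda$ is small, the bounds on $\delta$ follow, and $\|\widehat\beta\|_2\le2$.

For CLIME, the true column $\theta_j$ is feasible. The unsymmetrized column thus satisfies $\|\widehat\theta_j\|_1\le\|\theta_j\|_1\le M$ and
$$\|\widehat\theta_j-\theta_j\|_\infty\le M\|\Sigma\widehat\theta_j-e_j\|_\infty\le M(1+M)\lambda.$$
As above, its mass off the support of $\theta_j$ is at most $Cs\tau$. Symmetrization increases neither the entrywise error nor the modulus of any entry. This proves the bounds on $E$, and shows that $\|\widehat\Theta\|_1\le M$.

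For the scan pilot, $\Theta$ is feasible in (3.1), so $\|\widehat\Theta^{-1}-\Sigma\|_{\rm scan}\le2\lambda$. A symmetric matrix of $\ell_1$ norm at most $M$ maps $\mathcal B_w$ into $M\mathcal B_w$. Since $E=\Theta(\widehat\Theta^{-1}-\Sigma)\widehat\Theta$, we obtain $\|E\|_{\max}\le\|E\|_{\rm scan}\le2M^2\lambda$. Each row of $E$ has at most $2s$ nonzero entries, which bounds $\|E\|_1$. ∎

### B.2 Proof of Lemma A.2

Write $w=s^\omega$ and $w'=s^{\omega'}$, and define
$$\gamma(\omega,\omega')=\min\{1-|\omega-\omega'|/2,\ \max(\omega,\omega')/2\}.$$
For integers $w,w'\le d$, $u\in\mathcal B_w$ and $v\in\mathcal B_{w'}$, we have
$$|u^\top Ev|\le C\tau\sqrt{ww'}\,s^{\gamma(\omega,\omega')} .\tag{B.1}$$
The first term of the minimum comes from $|u^\top Ev|\le\|E\|_1\min(w,w')$. The second comes from the scan norm. If $\max(w,w')>s^2$, the first term is the smaller one.

Let $\phi(x,w)=w^{-1/2}\max_{u\in\mathcal B_w}u^\top x$. The maximum is the sum of the $w$ largest moduli among the entries of $x$. Group the entries of $x$ whose ranks in modulus lie in $[w',2w')$, for $w'=1,2,4,\ldots$ This writes $x$ as a sum of vectors in $w'^{-1/2}\phi(x,w')\mathcal B_{w'}$.

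Assumption 4.2 gives $\phi(\Sigma x,w)\le M\phi(x,w)$. With (B.1), it follows that
$$\phi(E\Sigma x,w)\le C\tau\sum_{w'\text{ dyadic}}s^{\gamma(\omega,\omega')}\phi(x,w').$$
Moreover, $\phi(\delta,w)\le C\tau\min(w,s)/\sqrt w=C\tau s^{\gamma(\omega,0)}$, and $\phi(x,1)=\|x\|_\infty$. There are $O(\log d)$ dyadic sizes. After $k$ iterations, it remains to prove that
$$\sum_{a=1}^{k+1}\gamma(\omega_{a-1},\omega_a)\le\kappa_k\quad\text{whenever }\omega_a\ge0\text{ and }\omega_0=\omega_{k+1}=0.\tag{B.2}$$

For $p\in[0,1/2]$, average the two terms defining $\gamma$ with weights $1-p$ and $p$. Checking the cases $\omega'\ge\omega$ and $\omega'<\omega$ gives
$$\gamma(\omega,\omega')\le1-p+(1-p)\omega/2-(1-2p)\omega'/2 .$$
Use $p=2^{a-1-h}$ at step $a=1,\ldots,h$. The terms in $\omega_a$ cancel, so the first $h$ steps contribute at most $h-1+2^{-h}$. By symmetry, so do the last $h$ steps. This proves (B.2) for $k=2h-1$.

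For $k=2h$, we may assume $\omega_{h+1}\ge\omega_h$. The middle step contributes at most $\omega_{h+1}/2$. By the triangle inequality, the last $h$ steps contribute at most $h-\omega_{h+1}/2$. Adding the bound for the first $h$ steps gives $2h-1+2^{-h}=\kappa_k$. ∎

### B.3 Proof of Lemma A.3

Fix $x\in[-1,1]^p$. By Cauchy's estimate, the $j$-th Taylor coefficient of $z\mapsto F(\rho zx/2)$ has modulus at most $A2^{-j}$. Truncate the series at degree $j_0=\max\{\ell,\lceil\log_2(2+A/\varepsilon)\rceil\}$. The resulting polynomial is bounded by $2\varepsilon$ on $[-1,1]$.

By Theorem C.3, the homogeneous part of $F$ of degree $\ell$ has modulus at most $2\varepsilon(2j_0/\rho)^\ell$ at $x$. This holds on the whole cube. Equivalence of norms on homogeneous polynomials of degree $\ell$ in $p$ variables completes the proof. ∎

### B.4 Proof of Lemma A.4

Put $\rho=1/(\sqrt{nD}\log d)$, taking $D=1$ for the first assertion.

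For $h=0$, let $L_\theta$ be the likelihood ratio (A.1) with $\alpha=0$, $\Theta=I$ and $\beta=\theta e_1$. Then $\|L_\theta\|\le C$ for complex $|\theta|\le\rho$. Apply Lemma A.3 to $\mathbb E_0[UL_\theta]-\theta$, whose derivative at 0 is $\mathbb E_0[U\Phi_\emptyset]-1$.

For $h\ge1$, relabel the blocks so that $T=\{1,\ldots,h\}$.

**Step 1: a prior whose mixed derivative is $\Phi_T$.** Let $V_0=\{1\}$. Independently for $1\le a\le h$, let $V_a$ be a uniform subset of $\Lambda_a$ of size $w_a\le s^2$, with $w_h\le s$. Let $G$ be a random graph with edges only between consecutive layers, and with degrees at most $s-1$. Its law is invariant under permutations within layers, and is specified in Steps 3 and 5. We also write $G$ for its adjacency matrix.

Put $\zeta_1=1$, and give the other vertices independent uniform signs $\zeta_v$. For $\theta\in\mathbb C^{h+1}$ with $\|\theta\|_\infty\le\rho$, set $\alpha=0$ and
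$$\Theta_{uv}=\Theta_{vu}=-\theta_a\zeta_u\zeta_vG_{uv}\quad(u\in V_a,\ v\in V_{a+1}),\qquad\beta_v=\theta_h\zeta_v\quad(v\in V_h).$$
All other parameters keep their values under $P_0$. Let $L_\theta$ be given by (A.1), and let $\bar L_\theta$ be its average over the layers, graph and signs.

Since $\rho s$ is small, real $\theta$ give members of $\mathcal P_{\rm loc}$ with $\beta_1=0$. The holomorphic function $F(\theta)=\mathbb E_0[U\bar L_\theta]$ thus satisfies $|F|\le\varepsilon$ at real points.

The normalizer $Z$ is even in each $\theta_a$. For $a<h$, this is seen by changing the signs of the coordinates in $V_0\cup\cdots\cup V_a$. For $a=h$, it is immediate. So the coefficient of $\theta_0\cdots\theta_h$ in $L_\theta$ is
$$\prod_{a=0}^{h-1}\Big(\sum_{u\in V_a,\,v\in V_{a+1}}G_{uv}\zeta_u\zeta_v\,x_u^\top x_v\Big)\cdot\sum_{v\in V_h}\zeta_v\,x_v^\top y .$$
Averaging over the signs retains exactly the terms that form a path $1,v_1,\ldots,v_h$ with $v_a\in V_a$. Every tuple in $\Lambda_1\times\cdots\times\Lambda_h$ is equally likely to form such a path. The coefficient in $\bar L_\theta$ is therefore $\mathcal N\Phi_T$, where $\mathcal N$ is the expected number of paths.

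We will show that $\|\bar L_\theta\|\le C$ on the polydisc. Lemma A.3 then gives
$$\mathcal N\,|\mathbb E_0[U\Phi_T]|\le C\varepsilon(\rho^{-1}\log d)^{h+1}.\tag{B.3}$$

**Step 2: the inner product of two likelihood ratios.** Let $\ell_{\mu,A}$ be the density of $N(\mu,I+A)$ relative to $N(0,I)$. Then
$$\mathbb E_0[\ell_{\mu,A}\ell_{\mu',A'}]=\det(I-AA')^{-1/2}\exp\Big(\mu^\top\mu'+\tfrac12\mu^\top A'\mu+\tfrac12g^\top(I-AA')^{-1}Ag\Big),\tag{B.4}$$
where $g=\mu'+A'\mu$.

To see this, first take small positive semidefinite $A,A'$. The left side equals $\mathbb E\exp(\xi^\top\xi')$ for independent $\xi\sim N(\mu,A)$ and $\xi'\sim N(\mu',A')$, and Gaussian integration gives (B.4). If the two sets of parameters are supported on coordinate sets $V$ and $V'$, this representation shows that they may all be restricted to $V\cap V'$. Both statements extend analytically to complex means and to complex symmetric matrices of operator norm below $1/4$.

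Now $\|\bar L_\theta\|^2$ is the average of $\mathbb E_0[LL']$ over two independent draws from the prior, with $L$ evaluated at $\theta$ and $L'$ at its complex conjugate. Let $R=\bigcup_a(V_a\cap V_a')$, and define
$$H=\sum_{j\ge1}(\rho G)^j=\rho G+J,\qquad J=\rho^2G^2(I-\rho G)^{-1}.$$
We have $0\preceq J\preceq2\rho^2G^2$. The entries of $J$ lie in $[0,2\rho^2s]\subset[0,\rho]$, so those of $H$ lie in $[0,2\rho]$. Also $|\Sigma-I|\le H$ entrywise, and $\|\mu_d\|_\infty\le2\rho$.

Row $i$ of $X$ has mean $y_i\mu_d$. The exponents in (B.4), summed over the rows, therefore have modulus at most $Cn\rho^2|R|\le C|R|$. Expanding the log-determinant gives
$$|\mathbb E_0[LL']|\le\exp\Big(C|R|+n\sum_{j\ge1}\operatorname{tr}\big[(H_RH_R')^j\big]\Big).\tag{B.5}$$
By Theorem C.4 and $w_a^2\le s^4\le d$, for any constant $C$ we have
$$\mathbb E\,e^{C|R|}\le\exp\Big(C+e^C\sum_{a=1}^hw_a^2/q\Big)\le C'.\tag{B.6}$$
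It thus suffices to bound the mean of (B.5), given the layers, by $Ce^{C|R|}$.

**Step 3: the graph for general estimators.** Set $\sigma=\max(1,s/\log^2d)$. For $0\le a\le h+1$, put
$$\omega_a=2-2^{1-\min(a,\,h+1-a)},\qquad w_a=\lfloor\sigma^{\omega_a}\rfloor .$$
Join each pair in $V_a\times V_{a+1}$ independently with probability $\min(w_a,w_{a+1})^{-1/2}$. Let $\bar G$ be the matrix of these probabilities.

Adjacent layers $a,a'$ satisfy $\omega_{a'}\le1+\omega_a/2$, so $w_{a'}\le\sigma\sqrt{2w_a}$. Also $w_a\le\sigma^2$. Hence for $u\in V_a$,
$$\sum_v\bar G_{uv}\le3\sigma,\qquad\sum_v\bar G_{uv}^2\le3\sigma/\sqrt{w_a}.$$
For any set $R$ of vertices in the layers, write $R_a=|R\cap V_a|\le w_a$. Then
$$\|\bar G_R\|_F^2=2\sum_a\frac{R_aR_{a+1}}{\min(w_a,w_{a+1})}\le4|R|,\qquad\|(\bar G^2)_R\|_F\le\operatorname{tr}(\bar G^2)_R\le3\sigma\sum_a\sqrt{R_a}\le C\sigma\sqrt{|R|}.\tag{B.7}$$

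Call $G$ *good* if its degrees are at most $s-1$ and $(G^2)_{uv}\le6(\bar G^2)_{uv}+C\log d$ for all $u\ne v$. If $\sigma=1$, then $G$ is a path, which is good. Otherwise $18\sigma+C\log d\le s-1$. Each degree, and each $(G^2)_{uv}$ with $u\neq v$, is a sum of independent Bernoulli variables. So Theorem C.4 shows that $G$ is good with probability at least $1-d^{-k-1}$.

Our prior draws $G$ conditionally on being good. For a good graph, (B.7) and $|R|\le Cs^2$ give
$$\|(G^2)_R\|_F\le s\sqrt{|R|}+C\sigma\sqrt{|R|}+C|R|\log d\le Cs\sqrt{|R|}\log d .\tag{B.8}$$

Before conditioning, the expected number of paths is at least $2^{-h}\sigma^\kappa$, where
$$\kappa=\sum_{a=1}^h\omega_a-\frac12\sum_{a=0}^h\min(\omega_a,\omega_{a+1})=\frac12\sum_{a=0}^h\max(\omega_a,\omega_{a+1}).$$
For $h=2j-1$, this equals $2\sum_{i=1}^j(1-2^{-i})$. For $h=2j$, there is one further term $1-2^{-j}$. In both cases $\kappa=\kappa_h$. There are never more than $d^k$ paths, so after conditioning $\mathcal N\ge c\sigma^{\kappa_h}$.

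**Step 4: the second moment.** Fix the layers of both draws, and let $G,G'$ be good. Since $0\preceq(H_R)^2\preceq(H^2)_R\preceq4\rho^2(G^2)_R$, (B.8) gives
$$\|H_RH_R'\|_F^2\le\|(H_R)^2\|_F\,\|(H_R')^2\|_F\le C\rho^4s^2|R|\log^2d.$$
Also $\|H_RH_R'\|_{\rm op}\le1/2$. So the terms with $j\ge2$ in (B.5) total at most $Cn\rho^4s^2|R|\log^2d\le C|R|$.

Next, $\rho s\log d=s/\sqrt n$ is small, so (B.8) gives $\|J_R\|_F\le\rho\sqrt{|R|}$. The term $j=1$ is therefore at most $|R|+Y_1+Y_2+Y_3$, where
$$Y_1=n\rho^2\operatorname{tr}(G_RG_R'),\qquad Y_2=n\rho\operatorname{tr}(G_RJ_R'),\qquad Y_3=n\rho\operatorname{tr}(J_RG_R').$$
By convexity of the exponential, it suffices to bound each $\mathbb E e^{3Y_i}$. Removing the conditioning on one graph costs at most a factor of 2. For $Y_1$, remove it on both graphs. For $Y_2$, fix a good $G'$ and remove it on $G$. Treat $Y_3$ symmetrically.

In each case, $3Y_i$ becomes a sum of independent Bernoulli variables with coefficients in $[0,6n\rho^2]\subset[0,1]$. By (B.7), its mean is at most
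$$3n\rho^2\max\big\{\|\bar G_R\|_F^2,\ \|\bar G_R\|_F\sqrt{|R|}\big\}\le C|R| .$$
Using $e^x-1\le2x$ on $[0,1]$, we get $\mathbb Ee^{3Y_i}\le4e^{C|R|}$. With (B.6), this proves $\|\bar L_\theta\|\le C$.

Substituting $\mathcal N\ge cs^{\kappa_h}/\log^{2h}d$ and $\rho^{-1}=\sqrt n\log d$ into (B.3) proves the first assertion.

**Step 5: polynomial estimators.** Now take $w_a=\lfloor(s-1)/2\rfloor$ for $1\le a\le h$, and join all pairs in consecutive layers. The degrees are at most $s-1$, and $\mathcal N\ge(s/4)^h$.

Let $L^{[j]}$ be the projection of $L$ onto the Hermite polynomials of degree $j$. Only $\sum_{j\le D}\bar L_\theta^{[j]}$ contributes to $F$, so it suffices to bound the norm of this sum.

The Hermite generating function of $\ell_{\mu,A}$ is $\exp(u^\top\mu+u^\top Au/2)$. Replacing $(\mu,A)$ by $(z\mu,z^2A)$ therefore multiplies $L^{[j]}$ by $z^j$. The entries of $H$ and $H'$ are at most $2\rho$, and $\rho|R|\le k\rho s$ is small. For $|z|\le1$, the derivation of (B.5) thus gives
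$$\Big|\sum_jz^j\,\mathbb E_0\big[L^{[j]}L'^{[j]}\big]\Big|\le\exp\big(C|R|+C|z|n\rho^2|R|^2\big)\le\exp\big(C|R|+C|z||R|^2/D\big).$$
Apply Cauchy's estimate on the circle of radius $z_0=\min(1,D/|R|)$. Since $z_0^{-D}\le e^{|R|}$, each coefficient with $j\le D$ has modulus at most $e^{C|R|}$. By (B.6),
$$\Big\|\sum_{j\le D}\bar L_\theta^{[j]}\Big\|^2\le C(D+1)\le Cd.$$
Hence $|F|\le d^C$ on the polydisc, and (B.3) holds again. This proves the second assertion. ∎

### B.5 Proof of Lemma A.5

Take $\Sigma=I$ and $\beta=\min(t/2,1)e_1$. A thresholded coordinate is either zero or has modulus greater than $t$. So $\epsilon\ge\min(t/2,1)$, and hence $t\le2\epsilon$. The unthresholded average therefore has error at most $3\epsilon$ throughout $\mathcal P_1$.

Evaluate the first coordinates of all the local estimators on a single sample, and set $U(X)=m^{-1}\sum_lU_{l,1}(X)$. This estimator has the same mean as the first coordinate of that average. Moreover,
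$$\operatorname{Var}(U)\le\frac1m\sum_l\operatorname{Var}(U_{l,1})\le9m\epsilon^2.\qquad∎$$

## C Auxiliary Theorems

**Theorem C.1** (Bernstein's inequality; Vershynin, 2010, Proposition 5.16). *For fixed $u,v$ and $0<x\le n$, with probability at least $1-2e^{-x}$,*
$$|u^\top(\widehat\Sigma^{(0)}-\Sigma)v|\le C\|u\|_2\|v\|_2\sqrt{x/n}.$$

**Theorem C.2** (Hypercontractivity; Janson, 1997, Chapter 5). *A polynomial $Y$ of degree at most $j$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)^{j/2}\|Y\|_{L^2}$ for $p\ge2$.*

**Theorem C.3** (V. A. Markov; see Rivlin, 1990). *If a polynomial of degree at most $j$ is bounded by 1 on $[-1,1]$, its coefficient of $z^\ell$ has modulus at most $j^\ell/\ell!$.*

**Theorem C.4** (consequences of Hoeffding, 1963). *A sum $Y$ of independent Bernoulli variables satisfies $\mathbb P(Y\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EY$. Independent uniform $w$-subsets $V,V'$ of a $q$-set satisfy $\mathbb Ee^{x|V\cap V'|}\le\exp(e^xw^2/q)$ for $x\ge0$.*

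## References

- Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *JMLR* 18.
- Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.
- Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Butucea, C. and Ingster, Y. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.
- Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
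- Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *JASA* 106.
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *JRSS B* 81.
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chen, H. and Sun, Q. (2022). Distributed sparse multicategory discriminant analysis. *AISTATS*.
- Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.
- Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* 17.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
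- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.
- Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.
- Jung, A., Ben-Haim, Z., Hlawatsch, F. and Eldar, Y. (2011). Unbiased estimation of a sparse vector in white Gaussian noise. *IEEE Trans. Inform. Theory* 57.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *JMLR* 18.
- Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
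- Liu, R. and Brown, L. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* 21.
- Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
- Rivlin, T. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Tian, L. and Gu, Q. (2017). Communication-efficient distributed sparse linear discriminant analysis. *AISTATS*; arXiv:1610.04798.
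- van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.
- Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.
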